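# Sharp Hölder orders of Hadamard well-posedness for convex programs, scalarized vector equilibrium problems and games in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex minimizing problems in an infinite-dimensional Hilbert space are studied under linear tilts of the objective and shifts of the constraint level. The optimal value is assumed to be finite and locally bounded. Without constraints, the solution is known to be Lipschitz stable at a dense set of tilts. We show that a single linear constraint can destroy this property. Given any modulus that is $o(r^{1/2})$ along a sequence, we construct a convex program with one linear constraint that is well-posed at every parameter of an open set and obeys that modulus at none of them. The same holds for a scalarized vector equilibrium problem with two criteria. Conversely, with one constraint, the solution and the multiplier are jointly Hölder stable of order $1/2$ at a dense set of parameters. For multipliers in an infinite-dimensional Hilbert space, the critical order of joint stability is $1/3$, and an explicit cubic convex-concave game shows that it cannot be improved.

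**MSC:** Primary 49K40; 90C31; secondary 90C25; 90C29; 49J50

**Keywords:** Hadamard well-posedness; constrained minimizing problem; nonlinear scalarization; saddle function; Hölder stability

## 1 Introduction and preliminaries

A problem is well-posed in the sense of Tykhonov [1] when its approximate solutions converge to the exact one, and in the sense of Hadamard when its solution depends continuously on the data. Levitin and Polyak [2] admitted small violations of the constraints. The classical theory can be found in [3], and its extensions to scalar and vector equilibrium problems in [4, 5].

Qu and Cheng [6] compared these notions for generalized vector quasi-equilibrium problems. Through a nonlinear scalarization function they passed to a constrained minimizing problem, and they characterized well-posedness by the existence of a forcing function with parameter [6, Theorems 2.3 and 2.4]. Their sufficient criteria rest on compactness and give no rate. Without compactness an individual problem may be ill-posed. The natural question is then which rate of stability can always be obtained after an arbitrarily small change of the data.

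For convex problems the answer is known in two cases.

- For unconstrained minimization in a Hilbert space, the solution is Lipschitz stable at a dense set of linear tilts. This is the density of Lipschitz smooth points of convex functions, due to Fabian [7]; see also [8, 9].
- In finite dimensions, the solution and the multiplier are Lipschitz stable at almost every tilt and constraint level, by Mignot's differentiability theorem for monotone operators [10].

For constrained problems in infinite dimensions, the closest result is that of Ioffe and Lucchetti [11], who proved well-posedness of convex programs outside a $\sigma$-porous set of such parameters. Veselý and Zajíček [12] strengthened the underlying theorem on Fréchet differentiability of saddle functions. Generic well-posedness in vector optimization is treated in [13]. These results are qualitative, and to our knowledge the rate has not been determined.

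The aim of this article is to determine it. The table gives the supremum of the Hölder orders that can be guaranteed at a dense set of parameters. The decision space is an infinite-dimensional Hilbert space, and the problems are the convex systems of Definition 1.1. For a convex program, $\dim Y$ is the number of constraints.

| Multiplier space $Y$ | Solution | Solution and multiplier |
|---|---|---|
| $\dim Y=0$ (known) | $1$, attained | $1$, attained |
| $\dim Y=1$ | $1/2$, attained | $1/2$, attained |
| $2\le\dim Y<\infty$ | $1/2$, attained | between $1/3$ and $1/2$ |
| $\dim Y=\infty$ | $1/2$, attained | $1/3$ |

Square-root behavior at a particular parameter is a familiar degeneracy [14, Chapter 4]. Our main result, Theorem 3.2, shows that it cannot in general be removed by changing the parameter, even with one linear constraint.

The paper is organized as follows. Section 2 gives metric characterizations and two criteria valid for every $Y$. Section 3 treats one constraint: Theorem 3.1 gives joint stability of order $1/2$, and Theorem 3.2 shows that this is best possible even for the solution alone. Section 4 treats games. Section 5 compares the types of well-posedness and states what remains open.

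Throughout, $X$ and $Y$ are real Hilbert spaces and $B(x,r)$ is a closed ball. For $w=(p,q)\in X\times Y$ we put $B(w,r)=B(p,r)\times B(q,r)$. Affine functions are understood to be continuous, and $\{e_n\}$ is the unit vector basis of $\ell_2$.

Given $F:X\times Y\to\mathbb R\cup\{+\infty\}$, consider the parametric constrained minimizing problem

$$(\mathrm{CMP})_{p,q}\qquad \text{minimize } F(x,q)-\langle p,x\rangle\ \text{ over } x\in X,$$

and put $V(p,q)=\sup_x\{\langle p,x\rangle-F(x,q)\}$.

**Definition 1.1** The pair $(F,\Phi)$ is a *convex system* if

- (a1) $F$ is proper, convex and lower semi-continuous;
- (a2) $\Phi\subset X\times Y$ is nonempty and open, and $V$ is finite and locally bounded on $\Phi$.

We use the following standard facts; see [15]. The function $V$ is convex in $p$ and concave in $q$, hence locally Lipschitz on $\Phi$. For $w=(p,q)\in\Phi$ and $\varepsilon\ge0$, a point $x$ is an $\varepsilon$-solution of $(\mathrm{CMP})_w$ if and only if

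$$\langle x,h\rangle\le V(p+h,q)-V(p,q)+\varepsilon\quad\text{for all }h\in X. \tag{1.1}$$

Thus the solution set $\Omega(w)$ is the subdifferential of $V(\cdot,q)$ at $p$. The *multiplier set* $\Lambda(w)$ is the superdifferential of $V(p,\cdot)$ at $q$. Both sets are nonempty.

**Example 1.1** Let $E\subset X$ be nonempty, bounded, closed and convex. In each case below, $F(x,q)=+\infty$ for $x\notin E$.

(i) *Convex programs.* Let $f,g_1,\dots,g_d$ be bounded continuous convex functions on $E$, and let $Y=\mathbb R^d$. Put $F(x,q)=f(x)$ if $g(x)\le q$, and $F(x,q)=+\infty$ otherwise. Then (a2) holds on the set of parameters satisfying Slater's condition, and $\Lambda(w)$ consists of the Lagrange multipliers.

(ii) *Vector equilibrium problems.* Let $C\subset\mathbb R^m$ be a proper closed convex cone, let $e\in\operatorname{int}C$, and let $g:E\to\mathbb R^m$ be bounded, continuous and $C$-convex. Consider

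$$(\mathrm{VEP})_p\qquad\text{find }\bar x\in E\text{ with } g(z)-g(\bar x)-\langle p,z-\bar x\rangle e\notin-\operatorname{int}C\ \text{ for all }z\in E.$$

Let $\zeta(v)=\min\{\lambda\in\mathbb R:v\in\lambda e-C\}$, $Y=e^\perp$ and $F(x,q)=\zeta(g(x)-q)$. The solution set of $(\mathrm{VEP})_p$ is $\bigcup_{q\in Y}\Omega(p,q)$; this is the scalarization of Pascoletti and Serafini [16]. Here (a2) holds on $X\times Y$, and $\dim Y=m-1$.

(iii) *Games.* Let $D\subset Y$ be nonempty, closed and convex, and let $K$ be continuous and convex-concave on $E\times D$. Put $F(x,q)=\sup_{y\in D}\{K(x,y)-\langle q,y\rangle\}$. Under (a2), $\Omega(w)\times\Lambda(w)$ is the set of saddle points of $K(x,y)-\langle p,x\rangle-\langle q,y\rangle$.

**Definition 1.2** For $B(w,r)\subset\Phi$, put

$$\omega(w,r)=\operatorname{diam}\Omega(B(w,r)),\qquad \omega^*(w,r)=\omega(w,r)+\operatorname{diam}\Lambda(B(w,r)).$$

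The system is *Hadamard well-posed* (HWP) at $w$ if $\omega(w,r)\to0$ as $r\to0$. It is *HWP of order* $\gamma>0$ at $w$ if $\omega(w,r)=O(r^\gamma)$, and *primal-dual HWP of order* $\gamma$ at $w$ if $\omega^*(w,r)=O(r^\gamma)$.

We need the existence of Lipschitz smooth points with explicit constants.

**Lemma 1.1** (cf. [7, 8]) *Let $\varphi$ be convex and $L$-Lipschitz on $B(p_0,R)\subset X$, where $L,R>0$. There exist $\bar p\in B(p_0,R/2)$ and $a\in X$ such that*

$$0\le\varphi(p)-\varphi(\bar p)-\langle a,p-\bar p\rangle\le\frac{4L}{R}\|p-\bar p\|^2\quad\text{for all }p\in B(p_0,R).$$

*Proof* By Stegall's principle [17], a bounded continuous function on a closed ball of a Hilbert space attains its minimum after a suitable arbitrarily small linear perturbation. Put $\kappa=4L/R$. Choose $z$ with $\|z\|\le L$ such that $\kappa\|p-p_0\|^2-\varphi(p)+\langle z,p\rangle$ has a minimizer $\bar p$ on $B(p_0,R)$. Comparison with $p_0$ gives $\kappa\|\bar p-p_0\|\le2L$.

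Minimality gives the upper estimate with $a=2\kappa(\bar p-p_0)+z$. That estimate forces every subgradient of $\varphi$ at $\bar p$ to equal $a$, which gives the lower one. $\square$

## 2 Hadamard well-posedness for convex systems

In this section $(F,\Phi)$ is an arbitrary convex system.

### 2.1 Metric characterizations

By analogy with [6, Definition 4.1], let $\Omega^w(\varepsilon,\delta)$ be the union of the sets of $\varepsilon$-solutions of $(\mathrm{CMP})_{w'}$ over $w'\in B(w,\delta)$. The system is *Tykhonov well-posed* (TWP) at $w$ if $\operatorname{diam}\Omega^w(\varepsilon,\delta)\to0$ as $(\varepsilon,\delta)\to(0,0)$.

**Lemma 2.1** *Let $w=(p,q)\in\Phi$.*

(i) *If $r>0$ and $B(w,\delta+r)\subset\Phi$, then*

$$\omega(w,\delta)\le\operatorname{diam}\Omega^w(\varepsilon,\delta)\le\omega(w,\delta+r)+2\varepsilon/r.$$

*In particular, the system is HWP at $w$ if and only if it is TWP at $w$.*

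(ii) *If $V(\cdot,q)$ is Fréchet differentiable at $p$, then the system is HWP at $w$.*

*Proof* (i) The first inequality is clear. By the Brøndsted-Rockafellar theorem [18], an $\varepsilon$-subgradient at $p'$ lies within $\varepsilon/r$ of a subgradient at some point of $B(p',r)$. Together with (1.1), this gives the second.

(ii) Let $\bar x$ be the gradient, and let $L$ be a local Lipschitz constant of $V$ in each variable. If $x\in\Omega(B(w,r))$ and $r$, $\|h\|$ are small, then (1.1) gives

$$\langle x-\bar x,h\rangle\le V(p+h,q)-V(p,q)-\langle\bar x,h\rangle+4Lr=o(\|h\|)+4Lr.$$

Take the supremum over $\|h\|=\sqrt r$ and let $r\to0$. $\square$

For $B(w,r)\subset\Phi$, define

$$\beta(w,r)=\inf\Big\{\sup_{B(w,r)}|V-\ell|:\ \ell\text{ is affine on }X\times Y\Big\}.$$

**Lemma 2.2** *We have $\frac r{16}\,\omega^*(w,r/2)\le\beta(w,r)\le r\,\omega^*(w,r)$. Hence the system is primal-dual HWP of order $\gamma$ at $w$ if and only if $\beta(w,r)=O(r^{1+\gamma})$.*

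*Proof* Let $|V-\ell|\le b$ on $B(w,r)$, and let $a$ be the gradient of $\ell$ in $p$. For $x\in\Omega(B(w,r/2))$ and $\|h\|=r/2$, (1.1) gives $\langle x-a,h\rangle\le2b$. Thus $\|x-a\|\le4b/r$. The same argument applies to multipliers, and the first inequality follows.

Now let $w=(p,q)$, $\bar x\in\Omega(w)$, $\bar y\in\Lambda(w)$ and $(p',q')\in B(w,r)$. The difference $V(p',q')-V(p,q')$ lies between $\langle x_1,p'-p\rangle$ and $\langle x_2,p'-p\rangle$, where $x_1\in\Omega(p,q')$ and $x_2\in\Omega(p',q')$. It is therefore within $r\,\omega(w,r)$ of $\langle\bar x,p'-p\rangle$. Likewise, $V(p,q')-V(p,q)$ is within $r\operatorname{diam}\Lambda(B(w,r))$ of $\langle\bar y,q'-q\rangle$. Adding these estimates gives the second inequality. $\square$

### 2.2 Sufficient criteria

The first criterion only combines Lemma 1.1 with the standard passage from quadratic growth to square-root stability; see [14, Chapter 4].

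**Proposition 2.1** *Let $(p_0,\bar q)\in\Phi$. Arbitrarily close to $p_0$ there is a point $\bar p$ such that $\Omega(\bar p,\bar q)$ is a singleton $\{\bar x\}$ and, for some $M>0$,*

$$\|x-\bar x\|\le M\big(\|p-\bar p\|+\|q-\bar q\|^{1/2}+\varepsilon^{1/2}\big) \tag{2.1}$$

*whenever $x$ is an $\varepsilon$-solution of $(\mathrm{CMP})_{p,q}$ and the right-hand side is sufficiently small. In particular, the system is HWP of order $1/2$ on a dense subset of $\Phi$.*

*Proof* Choose a small $R$ such that $V$ is $L$-Lipschitz in each variable on $B((p_0,\bar q),R)$. Apply Lemma 1.1 to $V(\cdot,\bar q)$, and put $\bar x=a$ and $\kappa=4L/R$. Let $\sigma>0$ be small and at least the sum in parentheses in (2.1). For $\|h\|=\sigma$, (1.1) gives

$$\langle x,h\rangle\le V(p+h,\bar q)-V(p,\bar q)+2L\|q-\bar q\|+\varepsilon\le\langle\bar x,h\rangle+(4\kappa+2L+1)\sigma^2.$$

This proves (2.1). $\square$

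Estimate (2.1) says nothing about the multiplier. Applying Lemma 1.1 alternately in the two variables controls both, at a lower order.

**Proposition 2.2** *For each $0<\gamma<1/3$, the system is primal-dual HWP of order $\gamma$ on a dense subset of $\Phi$.*

*Proof* Let $W$ be convex-concave with $|W|\le b$ on $B(p_0,P)\times B(q_0,Q)$, where $b>0$, and let $0<\theta\le1/4$. On the balls of half these radii, $W$ is $4b/P$-Lipschitz in $p$ and $4b/Q$-Lipschitz in $q$. Apply Lemma 1.1 to $W(\cdot,q_0)$ with $R=P/2$. On the smaller product $B(\bar p,\theta P)\times B(q_0,\theta^2Q)$, the function $W$ is then within $32\theta^2b+4\theta^2b=36\theta^2b$ of an affine function.

Subtract this affine function, change the sign, and repeat with the variables interchanged. We obtain a product of balls of radii $\theta^3P$ and $\theta^3Q$, contained in the original one, on which $W$ is within $36^2\theta^4b$ of an affine function.

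Start from any $B(w_0,r_0)\subset\Phi$ on which $|V|\le b_0$. Iteration yields sets $B(w_{k+1},r_{k+1})\subset B(w_k,r_k/4)$ with

$$r_{k+1}=\theta^3r_k/4,\qquad\beta(w_k,r_k)\le b_k:=(36^2\theta^4)^kb_0.$$

Their common point $\bar w$ satisfies $\beta(\bar w,r)\le b_k$ for $r\le r_k/2$. Since $3(1+\gamma)<4$, we can choose $\theta$ with $36^2\theta^4\le(\theta^3/4)^{1+\gamma}$. Then $\beta(\bar w,r)=O(r^{1+\gamma})$, and Lemma 2.2 applies. $\square$

## 3 Hadamard well-posedness for systems with one constraint

In this section $\dim Y=1$. This covers convex programs with one constraint and scalarized problems with two criteria.

### 3.1 Primal-dual well-posedness of order 1/2

The idea is to choose the tilt for the average of $V$ over a Cantor set of constraint levels, and only afterwards to choose the level. A Cantor set of dimension $1/2$ balances the losses in the two steps.

**Theorem 3.1** *Every convex system with $\dim Y=1$ is primal-dual HWP of order $1/2$ on a dense subset of $\Phi$.*

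*Proof* Identify $Y$ with $\mathbb R$. Fix $w_0=(p_0,q_0)\in\Phi$ and a small $R>0$ such that $V$ is $L$-Lipschitz in each variable on $B(w_0,2R)\subset\Phi$. Let $Z\subset[q_0,q_0+R/2]$ be the Cantor set obtained by repeatedly removing middle halves, and let $\nu$ be its natural probability measure. There are $c_1,c_2>0$ such that

$$c_1\sqrt r\le\nu([q-r,q+r])\le c_2\sqrt r\quad\text{for }q\in Z,\ 0<r\le R. \tag{3.1}$$

1° *Choice of the parameter.* Apply Lemma 1.1 to $\int V(\cdot,q)\,d\nu(q)$ on $B(p_0,R)$. At the resulting point $\bar p$, the nonnegative functions

$$\Delta_h(q)=V(\bar p+h,q)+V(\bar p-h,q)-2V(\bar p,q)$$

satisfy

$$\int\Delta_h\,d\nu\le\frac{8L}R\|h\|^2\quad\text{for }\|h\|\le R/2. \tag{3.2}$$

The function $v=V(\bar p,\cdot)$ is concave and Lipschitz on $(q_0-2R,q_0+2R)$, so $m=-v''$ is a finite positive measure there. By the differentiation theorem for Radon measures [19, Theorem 2.12], the ratio $m([q-r,q+r])/\nu([q-r,q+r])$ has a finite limit as $r\to0$ for $\nu$-almost every $q$. Fix such a point $\bar q\in Z$.

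By (3.1), $m([\bar q-r,\bar q+r])=O(\sqrt r)$. Hence $v$ is differentiable at $\bar q$, and

$$W(p,q)=V(p,q)-v(\bar q)-v'(\bar q)(q-\bar q)$$

satisfies

$$W(\bar p,q)=O(|q-\bar q|^{3/2}). \tag{3.3}$$

Below, $r$ is small, and all $O$-terms are uniform in $\|h\|\le r$ and $q\in J_r=[\bar q-2r,\bar q+2r]$.

2° *From the average to every level.* The function

$$G_h(q)=W(\bar p+h,q)+W(\bar p-h,q)=\Delta_h(q)+2W(\bar p,q)$$

is concave. By (3.3), $G_h+Mr^{3/2}\ge0$ on $J_r$ for some constant $M$. By (3.1) and (3.2), there is $q_*\in[\bar q-r,\bar q+r]$ with $\Delta_h(q_*)=O(r^{3/2})$. A nonnegative concave function on $J_r$ is at most four times its value at $q_*$. Therefore

$$G_h(q)=O(r^{3/2})\quad\text{and}\quad\Delta_h(q)=O(r^{3/2})\quad\text{on }J_r. \tag{3.4}$$

Choose $x(q)\in\Omega(\bar p,q)$ for each $q$ near $\bar q$. Applying (1.1) to $h$ and $-h$ gives

$$0\le W(\bar p+h,q)-W(\bar p,q)-\langle x(q),h\rangle\le\Delta_h(q).$$

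Consequently,

$$W(\bar p+h,q)=\langle x(q),h\rangle+O(r^{3/2}). \tag{3.5}$$

3° *Dependence on the level.* For $|s|=r$, put $\delta_s\varphi=2\varphi(\bar q+s)-\varphi(\bar q)-\varphi(\bar q+2s)$. Both summands of $G_h$ are concave, so (3.4) gives

$$0\le\delta_sW(\bar p+h,\cdot)\le\delta_sG_h=O(r^{3/2}).$$

By (3.5), $\|\delta_sx\|=O(\sqrt r)$. Thus $d(s)=\|x(\bar q+s)-x(\bar q)\|$ satisfies

$$d(s)\le\tfrac12d(2s)+M'|s|^{1/2}\quad\text{for }0<|s|\le r_0,$$

with suitable $M',r_0>0$. Also $d\le2L$. Iterate up to the least $n$ with $2^n|s|>r_0$. This gives

$$d(s)\le\frac{2L|s|}{r_0}+M'|s|^{1/2}\sum_{j\ge0}2^{-j/2}=O(|s|^{1/2}).$$

Hence $x(q)$ may be replaced by $x(\bar q)$ in (3.5), and so $\beta((\bar p,\bar q),r)=O(r^{3/2})$. Since $(\bar p,\bar q)\in B(w_0,R)$, Lemma 2.2 completes the proof. $\square$

### 3.2 Optimality of the square root

We first construct a value function on a grid of constraint levels. The coordinates of the tilt are read one at a time, and each may raise the value at one grid point above the mean of its neighbors. A discrete Dirichlet energy keeps the result bounded. The general device of spending a new coordinate on each local modification appears in the work of Matoušek and Matoušková [20].

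**Lemma 3.1** *For each $N\ge3$ there are functions $u_0,\dots,u_N:\ell_2\to[0,\infty)$ with the following properties.*

(i) *Each $u_j$ is convex and $\sqrt N$-Lipschitz, and $u_j(0)=0$.*

(ii) *For each $p$, the sequence $j\mapsto u_j(p)$ is concave.*

(iii) *Given $p\in\ell_2$, $\varepsilon>0$ and $1\le i\le N-2$, there are $n\in\mathbb N$ and $j,j'\in\{i,i+1\}$ such that, for all $t\in\mathbb R$,*

$$u_j(p+te_n)\ge u_j(p)+t-\varepsilon,\qquad u_{j'}(p+te_n)\ge u_{j'}(p)-\varepsilon.$$

*Proof* For $v=(v_0,\dots,v_N)$ with $v_0=v_N=0$, put

$$A_jv=\tfrac12(v_{j-1}+v_{j+1}),\qquad\mathcal E(v)=\sum_{j=1}^N(v_j-v_{j-1})^2.$$

Let $\hat v$ be the least concave majorant of $v$. Each $\hat v_j$ is a maximum of convex combinations of entries of $v$, so it is convex and nondecreasing in $v$. Between consecutive indices at which $\hat v=v$, the sequence $\hat v$ is affine. Hence $\mathcal E(\hat v)\le\mathcal E(v)$, and

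$$\hat v_j>A_j\hat v\ \Longrightarrow\ \hat v_j=v_j. \tag{3.6}$$

Fix a sequence $\{j_n\}$ in $\{1,\dots,N-1\}$ that takes every value infinitely often. For $p\in\ell_2$, start with $u^0=0$. Let $v^n$ agree with $u^{n-1}$ except at $j_n$, where

$$v^n_{j_n}=\max\{u^{n-1}_{j_n},\ A_{j_n}u^{n-1}+p_n\},$$

and put $u^n=\widehat{v^n}$. Then $u^n\ge u^{n-1}$. By induction, each $u_j^n$ is a sublinear function of $p_1,\dots,p_n$.

The two terms of $\mathcal E(v)$ that involve $v_j$ add up to

$$\tfrac12(v_{j+1}-v_{j-1})^2+2(v_j-A_jv)^2.$$

If $v^n\ne u^{n-1}$, then $v^n_{j_n}-A_{j_n}v^n=p_n$. In all cases, therefore,

$$\mathcal E(u^n)\le\mathcal E(v^n)\le\mathcal E(u^{n-1})+2p_n^2.$$

Thus $\mathcal E(u^n)\le2\|p\|^2$. Since $u^n$ vanishes at both ends, the Cauchy-Schwarz inequality gives $2u^n_j\le\sqrt{2N}\,\|p\|$. So the limit $u=\lim_nu^n$ exists and is concave in $j$. Each $u_j$ is sublinear with $0\le u_j(p)\le\sqrt N\|p\|$. This proves (i) and (ii).

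Since $u^{n-1}$ does not depend on $p_n$, we have, for all $n$ and $t$,

$$u(p+te_n)\ge u^{n-1}(p),\qquad u_{j_n}(p+te_n)\ge A_{j_n}u^{n-1}(p)+p_n+t. \tag{3.7}$$

To prove (iii), fix $p$ and $i$, and distinguish two cases.

1° Suppose that $u_j=A_ju$ for some $j\in\{i,i+1\}$. Take $j'=j$ and a large $n$ with $j_n=j$. Since $u^{n-1}\to u$ and $p_n\to0$, (iii) follows from (3.7).

2° Suppose that $u_j>A_ju$ for both $j\in\{i,i+1\}$. By (3.6),

$$u^n_j>u^{n-1}_j\ \text{ and }\ u_j^n>A_ju^n\ \Longrightarrow\ j=j_n\ \text{ and }\ u^n_j=A_ju^{n-1}+p_n. \tag{3.8}$$

For large $n$, both indices satisfy $u_j^n>A_ju^n$ and $u^{n-1}_j>A_ju^{n-1}+p_n$. By (3.8), the two entries change only finitely often. Their limits are positive, so there is a last step $n$ at which one of them changes.

At that step, both indices satisfy $u_j^n=u_j>A_ju\ge A_ju^n$. By (3.8), the only one of the two entries that changes has index $j=j_n$, and $u_j=A_ju^{n-1}+p_n$. The other index $j'$ satisfies $u_{j'}=u_{j'}^{n-1}$. Now (3.7) gives (iii), even with $\varepsilon=0$. $\square$

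**Lemma 3.2** *Let $N\ge6$ and $t>0$. There is a function $U_{N,t}$ on $\ell_2\times[0,1]$ with $0\le U_{N,t}(p,q)\le\|p\|$ that has the following properties.*

(i) *It is convex, $1$-Lipschitz and Fréchet differentiable in $p$, and concave in $q$.*

(ii) *For every $p\in\ell_2$ and $q\in[1/3,2/3]$, the gradient $\nabla_pU_{N,t}$ takes two values at distance at least $1/(4\sqrt N)$ on $B(p,t)\times[q-1/N,q+1/N]$.*

*Proof* Let $U^0(p,\cdot)$ be the piecewise affine function with the values $u_j(p)/\sqrt N$ at the points $j/N$. Put $\mu=t/(2\sqrt N)$, and take the Moreau envelope in the first variable:

$$U(p,q)=U_{N,t}(p,q)=\inf_{p'}\Big\{U^0(p',q)+\frac{\|p-p'\|^2}{2\mu}\Big\}.$$

This envelope is nonnegative, convex, $1$-Lipschitz and Fréchet differentiable in $p$, and $U^0-\mu/2\le U\le U^0$. It is concave in $q$, being an infimum of concave functions.

Apply Lemma 3.1(iii) with $i=\lfloor Nq\rfloor$ and $\varepsilon=t/8$, and put $s=j/N$, $s'=j'/N$. By convexity,

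$$
\begin{aligned}
&t\,\big\langle\nabla_pU(p+te_n,s)-\nabla_pU(p-te_n,s'),\,e_n\big\rangle\\
&\qquad\ge\big[U(p+te_n,s)-U(p,s)\big]+\big[U(p-te_n,s')-U(p,s')\big]\\
&\qquad\ge\frac{t-2\varepsilon}{\sqrt N}-\mu=\frac t{4\sqrt N}.
\end{aligned}
$$

This proves (ii). $\square$

**Theorem 3.2** *Let $\psi:(0,1)\to(0,\infty)$ satisfy $\liminf_{r\to0}\psi(r)/\sqrt r=0$. In a separable infinite-dimensional Hilbert space there is a convex system that is HWP and TWP at every $w\in\Phi$, but satisfies*

$$\limsup_{r\to0}\frac{\omega(w,r)}{\psi(r)}=+\infty\quad\text{for every }w\in\Phi.$$

*The system can be chosen to be either of the following, with $E$ bounded, closed and convex:*

(i) *a convex program on $E$ with a Lipschitz objective and one linear inequality constraint satisfying Slater's condition;*

(ii) *the scalarization in Example 1.1(ii), with $C=\mathbb R^2_+$ and two Lipschitz convex criteria on $E$.*

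*Proof* Choose $r_k\in(0,1)$ with $r_k\to0$ and $\psi(r_k)\le4^{-k}\sqrt{r_k}$. Put $N_k=\lceil15/r_k\rceil$, so that $N_k\le16/r_k$. Let $H$ be the Hilbert sum of countably many copies of $\ell_2$. For $p=(p^k)_{k\ge1}\in H$ and $s\in[0,1]$, define

$$U(p,s)=\sum_{k\ge1}2^{-k}U_{N_k,r_k}(p^k,s).$$

This function is convex and $1$-Lipschitz in $p$, concave in $s$, and satisfies $0\le U(p,s)\le\|p\|$. The tails of the series have Lipschitz constants in $p$ tending to zero. Hence $U$ is Fréchet differentiable in $p$, and

$$\nabla_pU(p,s)=\big(2^{-k}\nabla_pU_{N_k,r_k}(p^k,s)\big)_{k\ge1}. \tag{3.9}$$

For $\|p\|\le2$, concavity shows that $U(p,\cdot)$ is $8$-Lipschitz on $[1/4,3/4]$.

Let $X=H\times\mathbb R$ and $E=B(0,1)\times[1/4,3/4]$, and put

$$f_0(x,s)=\sup_{\|p\|\le2}\{\langle p,x\rangle-U(p,s)\}.$$

This function is jointly convex and Lipschitz on $H\times[1/4,3/4]$. The conjugate of $f_0(\cdot,s)$ equals $U(\cdot,s)$ on $B(0,2)$. So for $\|p\|<2$, the function $f_0(\cdot,s)-\langle p,\cdot\rangle$ has the minimum value $-U(p,s)$, and its unique minimizer is $\nabla_pU(p,s)\in B(0,1)$.

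Consider tilts $(p,\sigma)\in X$ of norm less than $1$ and levels $q\in(1/3,2/3)$.

For (i), take the program

$$\text{minimize } f_0(x,s)-10s-\langle p,x\rangle-\sigma s\quad\text{subject to }(x,s)\in E,\ s\le q.$$

Minimizing in $x$ leaves $-U(p,s)-(10+\sigma)s$, which is strictly decreasing in $s$.

For (ii), take $g=(f_0+10s,\ f_0-10s)$, $e=(1,1)$ and the reference point $(10q,-10q)\in e^\perp$. The scalarized objective is

$$f_0(x,s)+10|s-q|-\langle p,x\rangle-\sigma s.$$

Minimizing in $x$ leaves a function of $s$ whose only minimizer is $q$.

In both cases the unique solution is $(\nabla_pU(p,q),q)$. The value function $V$ is $U(p,q)+(10+\sigma)q$ in (i) and $U(p,q)+\sigma q$ in (ii). By Lemma 2.1, both systems are HWP and TWP at each parameter $w$ under consideration.

Fix such a $w$, and let $k$ be so large that $B(w,r_k)\subset\Phi$. A change of $q$ by at most $1/N_k$ moves the level in (i), or the reference point in (ii), by at most $r_k$. Apply Lemma 3.2(ii) to the $k$th component in (3.9). It gives

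$$\omega(w,r_k)\ge\frac{2^{-k}}{4\sqrt{N_k}}\ge\frac{2^{-k}\sqrt{r_k}}{16}\ge\frac{2^k}{16}\,\psi(r_k).$$

This completes the proof. $\square$

**Remark 3.1** (i) The choice $\psi(r)=\sqrt r/\log(2/r)$ gives a single program that is not HWP of any order greater than $1/2$ at any point of $\Phi$.

(ii) The summand $U_{N_k,r_k}$ may be replaced by $U_{N_k,t_k}$ for any prescribed $0<t_k\le r_k$. The same oscillation then occurs under tilts of size at most $t_k$. The square root therefore comes from the shift of the constraint.

## 4 Hadamard well-posedness for games

We now show that Theorem 3.1 fails for infinite-dimensional $Y$, and that the bound $1/3$ in Proposition 2.2 cannot be raised.

Let $X=Y=\ell_2$, and let $\{a_n\}$ be dense in the unit sphere of $X$. Consider the game of Example 1.1(iii) with $E=B(0,1)$, $D=Y$ and

$$K(x,y)=-\frac12\sum_{n\ge1}\big(1-\langle a_n,x\rangle\big)y_n^2. \tag{4.1}$$

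The payoff is a continuous cubic polynomial. It is affine in $x$, and it is concave in $y$ for $x\in E$.

**Theorem 4.1** *The game (4.1) defines a convex system with $\Phi=X\times Y$, and*

$$\omega^*(w,r)\ge\tfrac1{10}\,r^{1/3}\quad\text{for all }w\in X\times Y\text{ and }0<r<1.$$

*Proof* For $x\in E$ we have

$$F(x,q)=\frac12\sum_{n\ge1}\frac{q_n^2}{1-\langle a_n,x\rangle},$$

where $0/0=0$ and $c/0=+\infty$ for $c>0$. On $E\times Y$, this is a supremum of continuous affine functions of $(x,q)$, so (a1) holds. Also $-\|q\|^2/2\le V(p,q)\le\|p\|$, which gives (a2).

Fix $w=(p,q)$ and $0<r<1$, and put $\eta=r^{2/3}$. By Lemma 2.2, it is enough to prove that $\beta(w,r)\ge\eta^2/10$. Suppose instead that $|V-\ell|\le\eta^2/10$ on $B(w,r)$ for some affine $\ell$. Since $\ell$ is weakly continuous,

$$\limsup_{n\to\infty}|V(w_n)-V(w)|\le\eta^2/5\quad\text{whenever }w_n\in B(w,r)\text{ and }w_n\to w\text{ weakly}. \tag{4.2}$$

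1° *Approximate solutions lie in a thin slice of $E$.* Let $\|x\|\le1-\eta$, and put $x^n=x+\sqrt{\eta/2}\,e_n$. Then

$$\|x^n\|^2\to\|x\|^2+\eta/2\le1-\eta/2.$$

So for large $n$, the point $x^n$ belongs to $E$, and the denominators in $F(x^n,q)$ are uniformly bounded away from zero. By dominated convergence, $F(x^n,q)\to F(x,q)$. Use $x^n$ in the definition of $V(p+re_n,q)$ and apply (4.2). Since $r\sqrt\eta=\eta^2$, we obtain

$$\langle p,x\rangle-F(x,q)\le V(w)+\frac{\eta^2}5-\frac{\eta^2}{\sqrt2}<V(w)-\frac{\eta^2}2.$$

Thus the nonempty convex set $S$ of $(\eta^2/2)$-solutions of $(\mathrm{CMP})_w$ misses $B(0,1-\eta)$. By separation, there is a unit vector $a$ with $\langle a,x\rangle\ge1-\eta$ for all $x\in S$.

2° *A small change of $q$ penalizes the whole slice.* There are infinitely many $n$ with $\|a_n-a\|\le\eta$. For these $n$ we have $1-\langle a_n,x\rangle\le2\eta$ on $S$. Put $q^n=q\pm re_n$, with the sign chosen so that the square of the $n$th coordinate increases by at least $r^2$. Then $F(\cdot,q^n)\ge F(\cdot,q)$ everywhere, and

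$$F(x,q^n)\ge F(x,q)+\frac{r^2}{4\eta}=F(x,q)+\frac{\eta^2}4\quad\text{for }x\in S.$$

Considering $x\in S$ and $x\notin S$ separately, we get $V(p,q^n)\le V(w)-\eta^2/4$. This contradicts (4.2). $\square$

## 5 Relations among the types of well-posedness

Fix $X$ and $Y$. Call $\psi:(0,1)\to(0,\infty)$ a *universal modulus* if every convex system on $X\times Y$ satisfies $\omega(w,r)=O(\psi(r))$ at a dense set of $w\in\Phi$. Define a *universal primal-dual modulus* in the same way, with $\omega^*$ in place of $\omega$.

**Corollary 5.1** *Let $X$ be infinite-dimensional.*

(i) *If $Y\ne\{0\}$, then $\psi$ is a universal modulus if and only if $\liminf_{r\to0}\psi(r)/\sqrt r>0$.*

(ii) *If $\dim Y=1$, the same condition characterizes the universal primal-dual moduli.*

(iii) *If $\dim Y=\infty$, then $r^\gamma$ is a universal primal-dual modulus for $0<\gamma<1/3$, and is not one for $\gamma>1/3$.*

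*Proof* The positive assertions follow from Proposition 2.1, Theorem 3.1 and Proposition 2.2. The negative ones follow from Theorems 3.2 and 4.1. To transfer those examples to larger spaces, embed their spaces as closed subspaces. Set $F=+\infty$ when $x$ lies outside the subspace, and let $F$ ignore the orthogonal component of $q$. $\square$

For $Y=\{0\}$, Proposition 2.1 gives order $1$, and $F(x)=\|x\|^2/2$ shows that no higher order is possible. This accounts for all entries of the table in Section 1.

**Remark 5.1** (i) By Lemma 2.1, Tykhonov and Hadamard well-posedness coincide for convex systems. Their best quantitative forms do not. By (2.1) with $(p,q)=(\bar p,\bar q)$, the program of Remark 3.1(i) has a local quadratic forcing function at a dense set of parameters. Without constraints, this would imply Lipschitz stability. Here Lipschitz stability holds at no point of $\Phi$.

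(ii) The proof of Proposition 2.1 also applies to $-V$ with the variables interchanged. In the game (4.1), each player's optimal strategy is therefore Hölder stable of order $1/2$ at a dense set of parameters. By Theorem 4.1, these two dense sets are disjoint.

Two questions about primal-dual stability are not settled here. For $2\le\dim Y<\infty$, we have shown only that the critical order lies in $[1/3,1/2]$. For $\dim Y=\infty$, we have not decided whether $r^{1/3}$ itself is a universal primal-dual modulus.
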